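# THE EXACT NONERGODIC RATE OF THE ACCELERATED POSITIVE-INDEFINITE PROXIMAL ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) with Nesterov extrapolation, penalty $\beta(1+ak)$, dual step $\beta\gamma$, and a fixed proximal matrix $D_0\succeq-(1-\tau)\beta B^\top B$, for two-block convex problems that have a KKT point. For all $a,\gamma,\tau>0$, we determine the worst-case order of the last iterate. With $\nu=\min\{1,(\tau-\gamma)/a\}$, the objective error is $\Theta(K^{-\nu})$ and the violation of constraints is $\Theta(K^{-(1+\nu)/2})$. The lower bounds are attained by piecewise linear problems whose dimension grows with $K$. Hence a uniform $O(1/K)$ bound holds if and only if $a+\gamma\le\tau$. In particular, the $O(1/K)$ bound stated by Liu, Chen, Zheng, Zhang and Wan for $a=1-\gamma$ is false in general when $\tau<1$. Under the usual rank conditions, we also prove that the primal and dual iterates converge whenever $a+\gamma\le\tau$. If this inequality is strict, the rate on each problem is $o(1/K)$. For $\ell_1$ and nuclear norm regularization, the support or rank of a nondegenerate limit is then identified in finitely many steps.

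**Keywords.** ADMM; Convergence of iterates; Lower bound; Nonergodic convergence rate; Positive-indefinite proximal term.

## 1. Introduction

This paper concerns the separable convex problem

$$p^*=\min\{f(x)+g(y)\mid Ax+By=b\},\tag{1.1}$$

where $A\in\mathbb R^{\ell\times n_1}$, $B\in\mathbb R^{\ell\times n_2}$, $b\in\mathbb R^\ell$, and $f,g$ are proper, convex and lower semicontinuous. Set constraints are absorbed in $f$ and $g$. We assume throughout that (1.1) has a KKT point and that the subproblems below have solutions.

The ADMM [1] minimizes the augmented Lagrangian

$$\mathscr L_\beta(x,y,\lambda)=f(x)+g(y)+\langle\lambda,Ax+By-b\rangle+\frac\beta2\|Ax+By-b\|^2$$

in $x$ and then in $y$, and updates $\lambda$. Its rate is $O(1/K)$ for averaged iterates [2], but in general only $o(1/\sqrt K)$ for the last iterate [3]. The difference matters because averaging destroys sparsity and low rank.

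Two modifications of the ADMM are relevant here. The first adds a term $\frac12\|y-y_k\|_{D_0}^2$ to the $y$-subproblem. He, Ma and Yuan [4] and Chen et al. [5] showed that $D_0$ may be indefinite, which permits longer steps. The second, due to Li and Lin [6] (see also [7]), combines extrapolation with an increasing penalty and gives the rate $O(1/K)$ at the last iterate. Liu, Chen, Zheng, Zhang and Wan [8] combined the two modifications in their APIPL-ADMM.

The question behind [8] is how much indefiniteness is compatible with acceleration. To answer it, we let the growth of the penalty and the dual step vary independently. Given $a,\gamma,\beta>0$, put $t_k=1+ak$ and $y_{-1}=y_0$, and consider

$$\begin{cases}
v_k=y_k+\dfrac{t_{k-1}-1}{t_k}(y_k-y_{k-1}),\\[4pt]
x_{k+1}\in\arg\min_x\ \mathscr L_{\beta t_k}(x,v_k,\lambda_k),\\[2pt]
y_{k+1}\in\arg\min_y\Big\{\mathscr L_{\beta t_k}(x_{k+1},y,\lambda_k)+\frac{\beta t_k}2\|y-v_k\|_Q^2+\frac12\|y-y_k\|_{D_0}^2\Big\},\\[2pt]
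\lambda_{k+1}=\lambda_k+\beta\gamma(Ax_{k+1}+By_{k+1}-b),
\end{cases}\tag{1.2}$$

where $\|y\|_P^2=\langle Py,y\rangle$ for a symmetric matrix $P$, and

$$Q\succeq0,\qquad M=B^\top B+Q,\qquad D_0=D-(1-\tau)\beta M,\qquad D\succeq0,\qquad\tau>0.\tag{1.3}$$

The APIPL-ADMM with $\gamma<1$ is the case $Q=0$, $a=1-\gamma$, $D\succ0$, $\tau\le1$. The case $Q=D_0=0$, $a=1-\gamma$ is the method of Li and Lin in the form [8, (1.6)]. The choice $Q=\mu I-B^\top B$, $D=0$ makes the $y$-subproblem a proximal mapping of $g$.

Our main result is that the worst case of (1.2) is governed by the single number

$$\nu=\min\Big\{1,\ \frac{\tau-\gamma}{a}\Big\},\tag{1.4}$$

which may be zero or negative. The objective error is $O(K^{-\nu})$ and the violation of constraints is $O(K^{-(1+\nu)/2})$ (Theorem 3.1). For every large $K$, a problem of dimension $O(K)$ attains both orders (Theorem 4.1). This has three consequences.

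- A uniform $O(1/K)$ bound holds exactly when $a+\gamma\le\tau$. Every $\tau>0$ is therefore admissible, provided that the penalty growth and the dual step are reduced accordingly.
- For the APIPL-ADMM, the exact exponent is $(\tau-\gamma)/(1-\gamma)$. Thus [8, Theorem 3.1] is false in general for $\tau<1$. The proof of [8, Lemma 3.3] discards a multiple of $-\|y_{k+1}-y_k\|_{D_0}^2$, which can be positive.
- If $\gamma\ge\tau$, the worst-case objective error does not tend to zero. This applies even to $D_0=0$ with the classical dual step $\gamma=1$, however small $a>0$ is.

Under rank conditions, we also prove convergence of the iterates in the whole region $a+\gamma\le\tau$ (Theorem 3.2). The method of Li and Lin lies on its boundary. Corollary 3.1 gives conditions under which the last iterate eventually has the support or rank of its limit, which is the property that motivated [6, 8].

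Sufficient conditions for nonergodic $O(1/K)$ rates of related schemes are given in [9, 10, 11, 12]. Convergence of iterates is known for ADMM accelerated by fixed-point techniques [13] and for accelerated augmented Lagrangian methods [14]. We know of no earlier matching bounds for (1.2) outside the $O(1/K)$ regime, and of no earlier convergence proof for its iterates.

Our energy function extends that of [6]. The three parameter regimes resemble the subcritical [15], critical [16, 17] and supercritical [18] regimes of Nesterov's gradient method, although the dual step has no counterpart there. The device of subtracting the energies of two solutions comes from Jang and Ryu [16] and Boţ, Fadili and Nguyen [17]. The lower bound uses convex interpolation, as in [19].

## 2. Preliminaries

We write $\langle u,v\rangle_P=\langle Pu,v\rangle$.

**Definition 2.1.** A triple $(x^*,y^*,\lambda^*)$ is a KKT point of (1.1) if
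$$-A^\top\lambda^*\in\partial f(x^*),\qquad-B^\top\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=b.$$

The set of KKT points is the product of the solution set of (1.1) and a closed convex set $\Lambda^*$ of multipliers. For $\lambda^*\in\Lambda^*$, the gap
$$\Gamma(x,y)=f(x)+g(y)-p^*+\langle\lambda^*,Ax+By-b\rangle$$
is nonnegative and vanishes at every solution.

**Lemma 2.1.** *For any positive semidefinite inner product, any vectors $u,h$, and any $t,\sigma>0$,*
$$\langle u+th,h\rangle+\frac1{2\sigma}\big(\|u+\sigma h\|^2-\|u\|^2\big)\le\frac1t\|u+th\|^2+\frac\sigma2\|h\|^2 .$$

*Proof.* The right side minus the left side is $\|u\|^2/t$. □

The next two lemmas are standard.

**Lemma 2.2.** *Let $\pi_k\in[0,1]$, $\sum\pi_k=\infty$ and $\epsilon_k\to0$. If $0\le s_k\le(1-\pi_k)s_{k-1}+\pi_k\epsilon_k$ for all large $k$, then $s_k\to0$.*

**Lemma 2.3.** ([19]) *Suppose that finitely many triples $(y_i,\xi_i,h_i)$ satisfy*
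$$\delta_{ij}:=h_j-h_i-\langle\xi_i,y_j-y_i\rangle\ge0\quad\text{for all }i,j.$$
*Then $g(y)=\max_i\{h_i+\langle\xi_i,y-y_i\rangle\}$ satisfies $g(y_i)=h_i$ and $\xi_i\in\partial g(y_i)$ for all $i$.*

## 3. Convergence Rate Analysis

Fix a KKT point and put
$$R^2=\beta\|y_0-y^*\|_M^2+\|y_0-y^*\|_D^2+\frac1\beta\|\lambda_0-\lambda^*\|^2 .$$
The letter $C$ denotes constants that depend only on $a,\gamma,\tau$.

We make two normalizations in the lemmas and proofs. First, dividing $f,g,D$ and the multipliers by $\beta$, we take $\beta=1$. Second, if $\tau>a+\gamma$, we replace
$$(\tau,D)\quad\text{by}\quad\big(a+\gamma,\ D+(\tau-a-\gamma)M\big).\tag{3.1}$$
This preserves $D_0$ and $\nu$, and changes $R$ by at most a factor $C$. We may thus assume that $\tau\le a+\gamma$. Set
$$\kappa=1-\tau,\qquad m_k=t_k-\kappa=\tau+ak,\qquad e=\frac{a+\gamma-\tau}2,\qquad c=\tau+e=a+\gamma-e .$$
Then $e\ge0$ and $2e/a=1-\nu$.

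We use the auxiliary variables
$$\begin{aligned}
&r_k=Ax_k+By_k-b,\qquad\Gamma_k=\Gamma(x_k,y_k),\qquad d_k=y_k-y_{k-1},\qquad\tilde y_k=y_k-y^*,\\
&w_k=t_k(y_{k+1}-v_k)=t_kd_{k+1}-a(k-1)d_k,\qquad F_k=w_k-\kappa d_{k+1},\\
&\hat\lambda_{k+1}=\lambda_k+t_kr_{k+1},\qquad\bar\lambda_{k+1}=\hat\lambda_{k+1}-Bw_k,\qquad n_k=\bar\lambda_{k+1}-\hat\lambda_k,\\
&z_{k+1}=c\tilde y_k+m_kd_{k+1}.
\end{aligned}$$
The optimality conditions of (1.2) are $-A^\top\bar\lambda_{k+1}\in\partial f(x_{k+1})$ and $\xi_{k+1}\in\partial g(y_{k+1})$, where
$$\xi_{k+1}=-B^\top\hat\lambda_{k+1}-Qw_k-D_0d_{k+1}=-B^\top\bar\lambda_{k+1}-MF_k-Dd_{k+1}.\tag{3.2}$$
Adding the two subgradient inequalities, as in [8, Lemma 3.2], gives for all $(x,y)$
$$\Gamma_{k+1}-\Gamma(x,y)\le-\langle\bar\lambda_{k+1}-\lambda^*,\,r_{k+1}-(Ax+By-b)\rangle-\langle MF_k+Dd_{k+1},\,y_{k+1}-y\rangle.\tag{3.3}$$

For $k\ge1$, define the energy
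$$E_k=t_{k-1}\Gamma_k+\frac12\|\hat\lambda_k-\lambda^*\|^2+\frac12\|z_k\|_M^2+\frac c2\|\tilde y_k\|_D^2+\frac e{2\gamma}\|\lambda_{k-1}-\lambda^*\|^2+\frac{ec}2\|\tilde y_{k-1}\|_M^2 .$$
The first lemma controls any fixed number of initial steps.

**Lemma 3.1.** *For each $k\ge1$, there is $C_k$, depending only on $k,a,\gamma,\tau$, such that*
$$E_k+\|r_k\|^2+\|\lambda_k-\lambda^*\|^2+\|\tilde y_k\|_{M+D}^2\le C_kR^2 .$$

*Proof.* Let $\rho_k=\|\lambda_k-\lambda^*\|+\|\tilde y_k\|_{M+D}+\|\tilde y_{k-1}\|_{M+D}$, so that $\rho_0\le3R$. Monotonicity of $\partial f$ gives $\langle\bar\lambda_{k+1}-\lambda^*,A(x_{k+1}-x^*)\rangle\le0$. Hence
$$\|\bar\lambda_{k+1}-\lambda^*\|^2+t_k^2\|A(x_{k+1}-x^*)\|^2\le\|\lambda_k-\lambda^*+t_kB(v_k-y^*)\|^2\le C_k\rho_k^2 .$$
Monotonicity of $\partial g$ and (3.2) then give
$$m_k\|\tilde y_{k+1}\|_M^2+\|\tilde y_{k+1}\|_D^2\le C_k\rho_k\|\tilde y_{k+1}\|_{M+D}.$$
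Since $m_k>0$, we obtain $\|r_{k+1}\|+\rho_{k+1}\le C_k\rho_k$. Finally, (3.3) at $(x^*,y^*)$ gives $\Gamma_{k+1}\le C_k\rho_k^2$. The claim follows by induction. □

The next lemma is the key estimate. Taking $c$ midway between $\tau$ and $a+\gamma$ divides the excess $a+\gamma-\tau$ equally between the primal and dual parts of the energy, and this produces the sharp exponent.

**Lemma 3.2.** *If $k\ge2$ and $t_k\ge c$, then*
$$E_{k+1}+S_k\le\Big(1+\frac{1-\nu}{k-1}\Big)E_k+C\big(\|r_k\|^2+\|d_k\|_M^2+\|d_{k+1}\|_M^2\big),\tag{3.4}$$
*where*
$$S_k=\gamma\Gamma_k+\frac12\|n_k-er_k\|^2+\frac12\|w_k\|_Q^2+\Big(t_k-\frac c2\Big)\|d_{k+1}\|_D^2\ge0 .$$

*Proof.* The definitions give $t_k-c=t_{k-1}+e-\gamma$ and
$$t_kr_{k+1}-(t_k-c)r_k=\hat\lambda_{k+1}-\hat\lambda_k-er_k,\qquad z_{k+1}-F_k=z_k+ed_k.\tag{3.5}$$
Multiply (3.3) at $(x^*,y^*)$ by $c$, multiply (3.3) at $(x_k,y_k)$ by $t_k-c$, and add. We obtain
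$$t_k\Gamma_{k+1}-(t_{k-1}+e-\gamma)\Gamma_k\le I_1+I_2+I_3,$$
where
$$\begin{aligned}
I_1&=-\langle\bar\lambda_{k+1}-\lambda^*,\hat\lambda_{k+1}-\hat\lambda_k-er_k\rangle,\\
I_2&=-\langle F_k,z_{k+1}+\kappa d_{k+1}\rangle_M,\\
I_3&=-\langle d_{k+1},c\tilde y_k+t_kd_{k+1}\rangle_D .
\end{aligned}$$
Expanding squares, with (3.5) and $w_k=F_k+\kappa d_{k+1}$, yields
$$\begin{aligned}
I_1={}&\tfrac12\|\hat\lambda_k-\lambda^*\|^2-\tfrac12\|\hat\lambda_{k+1}-\lambda^*\|^2+\tfrac12\|Bw_k\|^2-\tfrac12\|n_k-er_k\|^2\\
&+e\langle\hat\lambda_k-\lambda^*,r_k\rangle+\tfrac{e^2}2\|r_k\|^2,\\
I_2={}&\tfrac12\|z_k\|_M^2-\tfrac12\|z_{k+1}\|_M^2-\tfrac12\|w_k\|_M^2+e\langle z_k,d_k\rangle_M+\tfrac{e^2}2\|d_k\|_M^2+\tfrac{\kappa^2}2\|d_{k+1}\|_M^2,\\
I_3={}&\tfrac c2\|\tilde y_k\|_D^2-\tfrac c2\|\tilde y_{k+1}\|_D^2-\big(t_k-\tfrac c2\big)\|d_{k+1}\|_D^2 .
\end{aligned}$$
Note that $\|Bw_k\|^2-\|w_k\|_M^2=-\|w_k\|_Q^2$.

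Apply Lemma 2.1 with $(u,h,t,\sigma)=(\lambda_{k-1}-\lambda^*,r_k,t_{k-1},\gamma)$, and in the $M$-seminorm with $(c\tilde y_{k-1},d_k,m_{k-1},c)$. This gives
$$\begin{aligned}
\langle\hat\lambda_k-\lambda^*,r_k\rangle+\frac{\|\lambda_k-\lambda^*\|^2-\|\lambda_{k-1}-\lambda^*\|^2}{2\gamma}&\le\frac{\|\hat\lambda_k-\lambda^*\|^2}{t_{k-1}}+\frac\gamma2\|r_k\|^2,\\
\langle z_k,d_k\rangle_M+\frac c2\big(\|\tilde y_k\|_M^2-\|\tilde y_{k-1}\|_M^2\big)&\le\frac{\|z_k\|_M^2}{m_{k-1}}+\frac c2\|d_k\|_M^2 .
\end{aligned}$$
Multiply both inequalities by $e$ and combine them with the preceding ones. Then $E_{k+1}-E_k+S_k$ is at most
$$e\Gamma_k+\frac{e\|\hat\lambda_k-\lambda^*\|^2}{t_{k-1}}+\frac{e\|z_k\|_M^2}{m_{k-1}}+C\big(\|r_k\|^2+\|d_k\|_M^2+\|d_{k+1}\|_M^2\big).$$
Since $t_{k-1},m_{k-1}\ge a(k-1)$, the first three terms sum to at most $\frac{2e}{a(k-1)}E_k$. This proves (3.4). □

We now prove the upper bounds.

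**Theorem 3.1.** *Let $a,\gamma,\tau,\beta>0$, let (1.3) hold, and let $(x^*,y^*,\lambda^*)$ be a KKT point. There is $C=C(a,\gamma,\tau)$ such that the iterates of (1.2) satisfy, for all $K\ge1$,*
$$\Gamma(x_K,y_K)\le\frac{CR^2}{K^\nu},\qquad\|Ax_K+By_K-b\|\le\frac{CR}{\sqrt\beta\,K^{(1+\nu)/2}},$$
*and*
$$|f(x_K)+g(y_K)-p^*|\le\frac{C\big(R^2+R\|\lambda^*\|/\sqrt\beta\big)}{K^\nu}.$$
*If $f$ and $g$ are $\iota$-strongly convex, then also $\|(x_K,y_K)-(x^*,y^*)\|\le CR\,\iota^{-1/2}K^{-\nu/2}$.*

*Proof.* Take $k_0\ge2$ with $a(k_0-1)\ge\max\{c,\gamma\}$. For $k\ge k_0$, put
$$\bar E_k=\max\big\{\|\lambda_{k_0-1}-\lambda^*\|^2,\ c^2\|\tilde y_{k_0-1}\|_M^2,\ E_{k_0},\dots,E_k\big\}.$$
For such $k$, the relations
$$\lambda_k=\Big(1-\frac\gamma{t_{k-1}}\Big)\lambda_{k-1}+\frac\gamma{t_{k-1}}\hat\lambda_k,\qquad c\tilde y_k=\Big(1-\frac c{m_{k-1}}\Big)c\tilde y_{k-1}+\frac c{m_{k-1}}z_k\tag{3.6}$$
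are convex combinations. Hence $\|\lambda_j-\lambda^*\|^2\le2\bar E_k$ and $c^2\|\tilde y_j\|_M^2\le2\bar E_k$ for $k_0-1\le j\le k$. Since $t_{k-1}r_k=\hat\lambda_k-\lambda_{k-1}$ and $m_{k-1}d_k=z_k-c\tilde y_{k-1}$, it follows that
$$\|r_k\|^2+\|d_k\|_M^2\le\frac{16\bar E_k}{a^2(k-1)^2}.\tag{3.7}$$
Lemma 3.2 now gives
$$\Big(1-\frac C{k^2}\Big)\bar E_{k+1}\le\Big(1+\frac{1-\nu}{k-1}\Big)\bar E_k,$$
with $C$ independent of $k_0$. Choose $k_0$ so large that also $C/k_0^2\le\frac12$. Multiplying these inequalities and using Lemma 3.1, we get $\bar E_k\le CR^2k^{1-\nu}$.

The first two bounds follow from $t_{K-1}\Gamma_K\le E_K$ and (3.7), or from Lemma 3.1 if $K<k_0$. The third follows from $f(x_K)+g(y_K)-p^*=\Gamma_K-\langle\lambda^*,r_K\rangle$ and $\nu\le1$. In the strongly convex case, $\Gamma_K\ge\frac\iota2\|(x_K,y_K)-(x^*,y^*)\|^2$. □

The following result concerns the iterates in the region where $\nu=1$.

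**Theorem 3.2.** *In the setting of Theorem 3.1, assume that $A$ has full column rank and $M+D\succ0$.*

*(i) If $a+\gamma\le\tau$, then $(x_k,y_k,\lambda_k)$ converges to a KKT point $(x_\infty,y_\infty,\lambda_\infty)$, and $\operatorname{dist}(\hat\lambda_k,\Lambda^*)\to0$.*

*(ii) If $a+\gamma<\tau$, then moreover $\hat\lambda_k\to\lambda_\infty$ and*
$$|f(x_K)+g(y_K)-p^*|+\|Ax_K+By_K-b\|=o(1/K).$$

*Proof.* After (3.1), we have $e=0$ and $c=\tau$. By the previous proof, $E_k$ and $(x_k,y_k,\lambda_k,\hat\lambda_k)$ are bounded, and $\|r_k\|+\|d_k\|_M=O(1/k)$. The last term of (3.4) is therefore summable. Hence $E_k$ converges for every choice of the KKT point, and $\sum S_k<\infty$. In particular,
$$n_k\to0,\qquad\|w_k\|_Q\to0,\qquad\|d_k\|_D^2=o(1/k).$$
By (3.2), it follows that
$$\xi_k+B^\top\hat\lambda_k\to0,\qquad\langle\xi_i+B^\top\hat\lambda_i,d_j\rangle=o(1/k)\quad\text{for }i,j\in\{k-1,k,k+1\}.\tag{3.8}$$

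*Step 1: cluster points.* We first show that $Bw_k\to0$. The definitions give
$$n_k=(a+\gamma)r_k+t_kA(x_{k+1}-x_k)+a(k-1)Bd_k,$$
so $A(x_{k+1}-x_k)=-Bd_k+o(1/k)$. For $i,j\in\{k-1,k,k+1\}$, monotonicity of $\partial f$ and (3.8) yield
$$\begin{aligned}
0&\ge\langle\bar\lambda_{i+1}-\bar\lambda_{j+1},A(x_{i+1}-x_{j+1})\rangle\\
&=-\langle\hat\lambda_i-\hat\lambda_j,B(y_i-y_j)\rangle+o(1/k)=\langle\xi_i-\xi_j,y_i-y_j\rangle+o(1/k).
\end{aligned}$$
The numbers $\delta_{ij}=g(y_j)-g(y_i)-\langle\xi_i,y_j-y_i\rangle$ are nonnegative, and $\delta_{ij}+\delta_{ji}=\langle\xi_i-\xi_j,y_i-y_j\rangle$. Thus each of them is $o(1/k)$. For $j\in\{k,k+1\}$, we obtain
$$\langle\xi_{k+1}-\xi_k,d_j\rangle=\delta_{k,j}-\delta_{k,j-1}-\delta_{k+1,j}+\delta_{k+1,j-1}=o(1/k).$$
By (3.8) and the definition of $w_k$, this implies $\langle\hat\lambda_{k+1}-\hat\lambda_k,Bw_k\rangle\to0$. Since $\hat\lambda_{k+1}-\hat\lambda_k=Bw_k+n_k$, we conclude that $Bw_k\to0$.

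Thus $\bar\lambda_k-\hat\lambda_k\to0$. The graphs of $\partial f$ and $\partial g$ are closed, so every cluster point of $(x_k,y_k,\hat\lambda_k)$ is a KKT point.

*Step 2: the multipliers.* Step 1 gives $\operatorname{dist}(\hat\lambda_k,\Lambda^*)\to0$. By (3.6), convexity of the distance, and Lemma 2.2, also $\operatorname{dist}(\lambda_k,\Lambda^*)\to0$.

Let $\lambda',\lambda''$ be cluster points of $\lambda_k$, and form $E_k$ with each of them and the same primal solution. The two energies differ by a constant plus
$$\langle\lambda'-\lambda'',t_{k-1}r_k-\hat\lambda_k\rangle=-\langle\lambda'-\lambda'',\lambda_{k-1}\rangle .$$
This quantity converges, which forces $\lambda'=\lambda''$.

*Step 3: the primal iterates.* Let $Y^*$ be the set of $y$-components of solutions, let $\mathcal V=\operatorname{span}(Y^*-Y^*)$, and let $W=cM+D\succ0$. Here $z_k=c\tilde y_k+a(k-1)d_k$. Subtracting the energies of two solutions with the same multiplier shows that
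$$a(k-1)\langle h,d_k\rangle_M+\langle h,y_k\rangle_W\quad\text{converges for every }h\in\mathcal V.\tag{3.9}$$
By simultaneous diagonalization, $\mathcal V$ has a basis of vectors $h$, each of which satisfies $\langle h,\cdot\rangle_M=\vartheta\langle h,\cdot\rangle_W$ on $\mathcal V$ for some $\vartheta\ge0$. We claim that $\langle h,y_k\rangle_W$ converges for each such $h$.

If $\vartheta=0$, then $Mh=0$ and the claim is (3.9). If $\vartheta>0$, put $s_k=\langle h,y_k\rangle_M$. The functional $\langle h,\cdot\rangle_M-\vartheta\langle h,\cdot\rangle_W$ is constant on $Y^*$, and $\operatorname{dist}(y_k,Y^*)\to0$. So $s_k-\vartheta\langle h,y_k\rangle_W$ converges. By (3.9),
$$\vartheta a(k-1)(s_k-s_{k-1})+s_k$$
has a limit $s$. Lemma 2.2, applied to $|s_k-s|$ with $\pi_k=1/(1+\vartheta a(k-1))$, gives $s_k\to s$. This proves the claim.

Any two cluster points $y',y''$ of $y_k$ lie in $Y^*$, and therefore satisfy $\|y'-y''\|_W=0$. Thus $y_k$ converges. So does $x_k$, because $Ax_k=b-By_k+r_k$. This proves (i).

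*Step 4: the strict case.* If the original parameters satisfy $a+\gamma<\tau$, then (3.1) and $\sum S_k<\infty$ give $\sum k\|d_k\|_M^2<\infty$. Hence $\sum\|w_k\|_M^2/t_k<\infty$.

Take the limit as the KKT point. Since $F_k=z_{k+1}-z_k$, inequality (3.3) at this point gives
$$t_k\|r_{k+1}\|^2\le-\langle\lambda_k-\lambda^*,r_{k+1}\rangle+\langle Bw_k,r_{k+1}\rangle-\langle z_{k+1}-z_k,\tilde y_{k+1}\rangle_M-\langle d_{k+1},\tilde y_{k+1}\rangle_D .$$
Consider the bounded sequence
$$J_k=\frac1{2\gamma}\|\lambda_k-\lambda^*\|^2+\langle z_k,\tilde y_k\rangle_M-\frac c2\|\tilde y_k\|_M^2+\frac12\|\tilde y_k\|_D^2 .$$
Young's inequality turns the last estimate into
$$\frac{t_k-\gamma}2\|r_{k+1}\|^2\le J_k-J_{k+1}+\frac{\|w_k\|_M^2}{2t_k}+a(k-1)\langle d_k,d_{k+1}\rangle_M .$$
So $\sum k\|r_k\|^2<\infty$. Together with $\sum\Gamma_k<\infty$, this shows that
$$T_k=k\Gamma_k+k^2\|r_k\|^2+k^2\|d_k\|_M^2$$
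satisfies $\sum T_k/k<\infty$, and hence $\liminf T_k=0$. Since $E_k\le CT_k+o(1)$ and $E_k$ converges, we get $E_k\to0$. Thus $k\Gamma_k\to0$, $\hat\lambda_k\to\lambda_\infty$, and $t_{k-1}r_k=\hat\lambda_k-\lambda_{k-1}\to0$. □

Identification now follows by the standard argument; compare [20].

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, suppose that $a+\gamma<\tau$, or that $a+\gamma=\tau$ and the multiplier is unique. Let $\sigma>0$.*

*(i) If $g=\sigma\|\cdot\|_1$ and $|(B^\top\lambda_\infty)_i|<\sigma$ outside the support of $y_\infty$, then $y_k$ and $y_\infty$ have the same support for all large $k$.*

*(ii) If $y$ is a matrix, $g$ is $\sigma$ times the nuclear norm, and exactly $\operatorname{rank}y_\infty$ singular values of $B^\top\lambda_\infty$ equal $\sigma$, then $\operatorname{rank}y_k=\operatorname{rank}y_\infty$ for all large $k$.*

*Proof.* Theorem 3.2 and (3.8) give $\xi_k\to-B^\top\lambda_\infty$. In (i), $|(\xi_k)_i|<\sigma$ forces $(y_k)_i=0$. In (ii), at least $\operatorname{rank}y_k$ singular values of $\xi_k$ equal $\sigma$. So the support or rank of $y_k$ is eventually no larger than that of $y_\infty$. It is eventually no smaller because $y_k\to y_\infty$. □

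For example, the multiplier is unique in the LASSO formulation [8, (4.2)], where $f$ is differentiable and the coefficient of $x$ is the identity.

## 4. Worst-Case Examples

In this section, we show that the objective and feasibility bounds of Theorem 3.1 have the exact order. Let $\tau\le a+\gamma$, so that $\nu=(\tau-\gamma)/a$. Take
$$\beta=1,\quad Q=D=0,\quad f=0,\quad B=I,\quad b=0,\quad\lambda_0=0,\quad y=(p,q),\quad Ax=-(x,0).$$
Problem (1.1) is then to minimize $g(p,q)$ subject to $q=0$.

The $x$-subproblem makes the $p$-component of $\bar\lambda_k$ vanish, and the $q$-component of $r_k$ is $q_k$. Write $\Delta$ for the backward difference and put $\Lambda_k=\gamma\sum_{i=1}^kq_i$. Then (3.2) reads $\xi_k=(\xi_k^p,\xi_k^q)$ with
$$\begin{aligned}
\xi_k^p&=-m_{k-1}\Delta p_k+a(k-2)\Delta p_{k-1}=-a(k-2)\Delta^2p_k-(\tau+a)\Delta p_k,\\
\xi_k^q&=-\Lambda_{k-1}-m_{k-1}q_k-\kappa q_{k-1}.
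\end{aligned}\tag{4.1}$$
Both subproblems are strongly convex. Hence the algorithm generates a prescribed sequence $y_0,\dots,y_K$ as soon as the vectors (4.1) satisfy $\xi_k\in\partial g(y_k)$ for $1\le k\le K$.

We prescribe the sequence and then construct $g$. The components $p_k$ and $q_k$ will be two pulses in $L^2(\mathbb R)$ that travel at different speeds. The penalty growth and the dual step supply energy through $q$, while damping removes energy through $p$; see (4.9). Only the finite-dimensional spans of the $p_k$ and of the $q_k$ are used.

Fix a smooth function $\varphi$ supported in $[0,1]$ with $\|\varphi'\|=1$. Let $\psi(\omega)=\exp(-|\omega|)$, so that $\|\psi\|=\|\psi'\|=1$. Put
$$G_j(\omega)=\langle\varphi^{(j)}(\cdot-\omega),\varphi^{(j)}\rangle,\qquad j=1,2 .$$
Choose $\omega_0\in(0,1)$ such that $G_2\ge G_2(0)/2>0$ on $[-\omega_0,\omega_0]$. Since $\varphi'$ has compact support, the equality case of the Cauchy–Schwarz inequality shows that
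$$\varrho:=\max_{|\omega|\ge\omega_0}G_1(\omega)\in[0,1).$$

Fix $\eta\in(0,\frac16)$ and put $\chi=1+2\gamma/a$. For $\varepsilon>0$ and $1\le s\le K$, define
$$H(s)=s^{-\nu}\big(s^{-\eta}+\varepsilon(s/K)^\eta\big),\qquad N(s)=s^{-\nu}\Big(1+\frac\chi\eta\big(s^{-\eta}-\varepsilon(s/K)^\eta\big)\Big),$$
and let $U(s)=N(s)/s$ and $V(s)=(N(s)-2H(s))/s$. Differentiation gives $sN'=-\nu N-\chi H$, that is,
$$\Big(\gamma+\frac a2\Big)V-\Big(\tau+\frac a2\Big)U=aN'.\tag{4.2}$$
Choose $\varepsilon$ small and $k_0$ large, independently of $K$, so that
$$\frac12\le s^\nu N(s)\le2,\qquad\frac{1+\varrho}2\le\frac{V(s)}{U(s)}\le1\qquad(k_0\le s\le K).\tag{4.3}$$
We will enlarge $k_0$ finitely many times. The constants in $O(\cdot)$ below are independent of $K$ and $k_0$.

Let $\alpha_k=3k^{1/3}$. Put $p_k=q_k=0$ for $k<k_0$, and
$$p_k=k^{2/3}\sqrt{U(k)}\,\varphi(\cdot-\alpha_k),\qquad q_k=\sqrt{V(k)}\,\psi(\cdot-k^{1/6})\qquad(k_0\le k\le K).$$
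Define $\xi_k$ by (4.1). With $k_1=k_0+3$, call an index $k$ *early* if $1\le k<k_1$, and *late* if $k_1\le k\le K$.

**Lemma 4.1.** *If $k_0$ is large enough, the following statements hold.*

*(i) $\langle\xi_i^q,q_j\rangle\le0$ for all $i,j$, and $\langle\xi_i^p,p_j\rangle=0$ if $|\alpha_i-\alpha_j|>2$.*

*(ii) $\langle\Delta\xi_i,\Delta y_j\rangle\ge0$ if $i,j$ are late and $|\alpha_i-\alpha_j|\le\omega_0$.*

*(iii) $\langle\xi_i,y_j\rangle\le0$ if $i,j$ are late and $|\alpha_i-\alpha_j|\ge\omega_0$.*

*(iv) $\langle\xi_k,y_k\rangle=2aH(k)+O(k^{-\nu-1/6})$ for late $k$.*

*Proof.* For large $k_0$ and $k\ge k_0$, we have $0\le q_{k-1}\le2q_k$ pointwise and $m_{k-1}\ge2|\kappa|$. Hence $\xi_k^q\le0$ pointwise for all $k$. Also, $\xi_i^p$ is supported in $[\alpha_i-1,\alpha_i+1]$ and $p_j$ in $[\alpha_j,\alpha_j+1]$. This proves (i).

By (4.3) and the explicit formulas, the $j$th derivatives of $\sqrt U$ and $\sqrt V$ are $O(s^{-j}\sqrt U)$ for $j\le3$. The derivative of $3s^{1/3}$ is $s^{-2/3}$. A $j$th backward difference at $k$ is an average of $j$th derivatives over $[k-j,k]$. Hence, for late $k$ and $0\le j\le3$,
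$$\Delta^jp_k=(-1)^jk^{2(1-j)/3}\sqrt{U(k)}\,\big[\varphi^{(j)}(\cdot-\alpha_k)+O(k^{-1/3})\big],\tag{4.4}$$
with the error measured in $L^2$. Substituting in (4.1), and in $\Delta\xi_k^p=-a(k-3)\Delta^3p_k-(\tau+2a)\Delta^2p_k$, gives
$$\begin{aligned}
\xi_k^p&=-ak^{1/3}\sqrt{U(k)}\,\big[\varphi''(\cdot-\alpha_k)+O(k^{-1/3})\big],\\
\Delta\xi_k^p&=ak^{-1/3}\sqrt{U(k)}\,\big[\varphi'''(\cdot-\alpha_k)+O(k^{-1/3})\big].
\end{aligned}$$
Since $\|\psi(\cdot-\omega)-\psi\|\le|\omega|$, we also have
$$\|\Delta q_k\|=O\big(k^{-5/6}\sqrt{U(k)}\big),\qquad\|\Delta\xi_k^q\|=O\big(k^{1/6}\sqrt{U(k)}\big).\tag{4.5}$$

Let $i,j$ be late with $|\alpha_i-\alpha_j|\le2$. Then $|i-j|=O(i^{2/3})$, and integration by parts gives
$$\langle\xi_i^p,p_j\rangle=aiU(i)\big[G_1(\alpha_i-\alpha_j)+O(i^{-1/3})\big],\tag{4.6}$$
$$\langle\Delta\xi_i^p,\Delta p_j\rangle=ai^{-1/3}U(i)\big[G_2(\alpha_i-\alpha_j)+O(i^{-1/3})\big].$$
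By (4.5), $\langle\Delta\xi_i^q,\Delta q_j\rangle=O(i^{-2/3}U(i))$. This proves (ii).

For the same $i,j$, (4.5) gives $\|q_i-q_j\|=O(i^{-1/6}\sqrt{U(i)})$. Since $\langle\Lambda_{i-1},q_j\rangle\ge0$,
$$\langle\xi_i^q,q_j\rangle\le-aiV(i)\big[1+O(i^{-1/6})\big].$$
If also $|\alpha_i-\alpha_j|\ge\omega_0$, then (4.3) and (4.6) give
$$\langle\xi_i,y_j\rangle\le aiU(i)\Big[\frac{\varrho-1}2+O(i^{-1/6})\Big]\le0 .$$
Together with (i), this proves (iii).

Finally, $\langle\psi(\cdot-\omega),\psi\rangle=(1+|\omega|)\exp(-|\omega|)$, and $k^{1/6}-i^{1/6}\ge(k-i)k^{-5/6}/6$ for $i\le k$. In the sum $\sum_{i\le k}\langle q_i,q_k\rangle$, the terms with $i\ge k/2$ therefore contribute $O(k^{5/6}V(k))$. The other terms contribute less than any power of $1/k$. Thus
$$0\le\langle\Lambda_{k-1},q_k\rangle\le\langle\Lambda_k,q_k\rangle=O(k^{-\nu-1/6}).\tag{4.7}$$
It follows that $\langle\xi_k^q,q_k\rangle=-akV(k)+O(k^{-\nu-1/6})$. Adding (4.6) with $i=j=k$ proves (iv). □

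We next assign function values to the late iterates.

**Lemma 4.2.** *If $k_0$ is large enough, there are numbers $h_k$, $k_1\le k\le K$, such that*
$$h_k-h_{k-1}=\langle\xi_k,\Delta y_k\rangle\quad(k>k_1),\qquad\frac a2H(k)\le h_k\le\langle\xi_k,y_k\rangle.\tag{4.8}$$

*Proof.* Let
$$\Phi_k=\frac{a(k-1)}2\|\Delta p_k\|^2+\langle\Lambda_k,q_k\rangle+\frac{t_k}2\|q_k\|^2 .$$
By (4.4) and (4.7), $\Phi_k=aN(k)-aH(k)+O(k^{-\nu-1/6})$. From (4.1), we obtain the exact identity
$$\begin{aligned}
\langle\xi_k,\Delta y_k\rangle+\Delta\Phi_k={}&\Big(\gamma+\frac a2\Big)\|q_k\|^2-\Big(\tau+\frac a2\Big)\|\Delta p_k\|^2\\
&-\frac{a(k-2)}2\|\Delta^2p_k\|^2-\Big(\frac{t_{k-1}}2-\kappa\Big)\|\Delta q_k\|^2 .
\end{aligned}\tag{4.9}$$
By (4.2), (4.4) and (4.5), the right side equals $aN(k)-aN(k-1)+\epsilon_k$, where $\epsilon_k=O(k^{-\nu-4/3})$. Define
$$h_k=aN(k)-\Phi_k+\begin{cases}-\sum_{k<i\le K}\epsilon_i,&\nu\ge-\frac16,\\[2pt] \ \ \sum_{k_1<i\le k}\epsilon_i,&\nu<-\frac16.\end{cases}$$
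The equality in (4.8) then holds. In either case, each summand is $O(k^{-\nu-1/6}\,i^{-7/6})$, so
$$h_k=aH(k)+O(k^{-\nu-1/6}).$$
Since $H(k)\ge k^{-\nu-\eta}$ and $\eta<\frac16$, this estimate and Lemma 4.1(iv) give the inequalities in (4.8) for large $k_0$. □

We now prove the lower bounds.

**Theorem 4.1.** *Let $a,\gamma,\tau,\beta>0$ and $\tau\le a+\gamma$. There are $c_0>0$ and $K_0$, depending only on $a,\gamma,\tau$, with the following property. For every $K\ge K_0$, there is a problem (1.1) in which*

- *$f=0$ and $g$ is a finite maximum of affine functions,*
- *$A$ has orthonormal columns, $B=I$, $b=0$ and $n_2\le2K+1$,*
- *the origin is a KKT point,*

*and there is $y_0$ with $\|y_0\|=1$, such that (1.2) with $Q=0$, $D_0=-(1-\tau)\beta I$ and $\lambda_0=0$ gives*
$$f(x_K)+g(y_K)-p^*\ge\frac{c_0\beta}{K^\nu},\qquad\|Ax_K+By_K-b\|\ge\frac{c_0}{K^{(1+\nu)/2}} .$$

*Proof.* It suffices to treat $\beta=1$, since $g$ can be multiplied by $\beta$. Let $K_0=k_1$. Take $h_k$ from Lemma 4.2 for late $k$, put $h_k=0$ for early $k$, and add an index $*$ with $(y_*,\xi_*,h_*)=(0,0,0)$. We examine the numbers
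$$\delta_{ij}=h_j+\big(\langle\xi_i,y_i\rangle-h_i\big)-\langle\xi_i,y_j\rangle\tag{4.10}$$
of Lemma 2.3.

*Pairs without an early index.* If one index is $*$, then $\delta_{ij}\ge0$ by (4.8). If both are late and $|\alpha_i-\alpha_j|\ge\omega_0$, then $\delta_{ij}\ge0$ by (4.8) and Lemma 4.1(iii). If $i<j$ are late and $\alpha_j-\alpha_i\le\omega_0$, then (4.8) gives
$$\delta_{ij}=\sum_{i<l'\le l\le j}\langle\Delta\xi_{l'},\Delta y_l\rangle,\qquad\delta_{ji}=\sum_{i<l<l'\le j}\langle\Delta\xi_{l'},\Delta y_l\rangle .$$
Both sums are nonnegative by Lemma 4.1(ii).

*Pairs with an early index.* Here $\delta_{ij}\ge-C$ with $C$ independent of $K$. Indeed, $h_j\ge0$. The bracket in (4.10) is nonnegative unless $i$ is early, in which case it is bounded. By Lemma 4.1(i), $\langle\xi_i,y_j\rangle$ can be positive only if $|\alpha_i-\alpha_j|\le2$. Both indices are then bounded independently of $K$, and so is this inner product.

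We repair these pairs by appending one scalar coordinate $u_k$ to $p_k$. By (4.1), the corresponding coordinate of $\xi_k$ is
$$\zeta_k=-m_{k-1}\Delta u_k+a(k-2)\Delta u_{k-1},\qquad\Delta u_0=0 .$$
Prescribe $\zeta_k=k_1-k$ for $1\le k\le k_1$. This determines $\Delta u_1,\dots,\Delta u_{k_1}$, and all of them are negative by induction. Put $u_k=0$ for $k\ge k_1$. Then
$$u_0>u_1>\dots>u_{k_1}=0,\qquad\zeta_k\le0\quad(k\ge k_1).$$

Let $\theta$ be the function on $[0,u_1]$ with $\theta(0)=0$ whose derivative interpolates the points $(u_k,\zeta_k)$, $1\le k\le k_1$, piecewise linearly. It is strictly convex, and positive away from $0$. With $u_*=\zeta_*=0$, put
$$\delta_{ij}'=\theta(u_j)-\theta(u_i)-\zeta_i(u_j-u_i).$$
If neither index is early, then $\delta'_{ij}=0$. If $i\ne j$ and at least one index is early, then $\delta_{ij}'\ge c_1$ for some $c_1>0$ independent of $K$.

Choose $L>0$ with $L^2c_1\ge C$. Append $Lu_k$ to $p_k$ and $L\zeta_k$ to $\xi_k^p$, and add $L^2\theta(u_k)$ to $h_k$. This preserves (4.1) and replaces $\delta_{ij}$ by $\delta_{ij}+L^2\delta_{ij}'$, which is nonnegative for all pairs.

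*The problem.* The $p_k$ now span a space of dimension at most $K+1$, and the $q_k$ a space of dimension at most $K$. On the product of these spaces, Lemma 2.3 gives a piecewise linear convex function $g\ge0$ with $g(0)=0$, $g(y_k)=h_k$ and $\xi_k\in\partial g(y_k)$. So the origin is a KKT point, $p^*=0$, and (1.2) generates the prescribed sequence. Moreover,
$$g(y_K)\ge\frac a2H(K)\ge\frac{a\varepsilon}2K^{-\nu},\qquad\|r_K\|\ge\|q_K\|=\sqrt{V(K)}\ge\frac12K^{-(1+\nu)/2}.$$
The norm $\|y_0\|=Lu_0$ does not depend on $K$. Dividing all $y_k$ and $\xi_k$ by $Lu_0$, and all $h_k$ by $(Lu_0)^2$, completes the proof. □

In these examples $R^2=\beta$, so they match Theorem 3.1 up to constants. If $\tau>a+\gamma$, the example built for the value $a+\gamma$ still satisfies (1.3), with $D=(\tau-a-\gamma)\beta I$. Over the class (1.3), both orders are therefore exact for all $a,\gamma,\tau>0$.

**Remark 4.1.** The paper [8] requires $D\succ0$. Let $\gamma,\tau\in(0,1)$ and $a=1-\gamma$. For any $\tau'\in(\tau,1)$, take $B=I$ and $D=(\tau'-\tau)\beta I\succ0$. Then $D_0=-(1-\tau')\beta I$, and Theorem 4.1 applies with exponent $(\tau'-\gamma)/(1-\gamma)<1$. The constants in [8, Theorem 3.1] stay bounded on these examples, so both of its $O(1/K)$ estimates fail for large $K$. Letting $\tau'\downarrow\tau$ shows that requiring $D\succ0$ does not improve the exponent $(\tau-\gamma)/(1-\gamma)$. For instance, $\tau=0.8$ and $\gamma=0.75$ give the exponent $1/5$.

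**Remark 4.2.** The same construction works with $\varepsilon=0$ and $K=\infty$, using a supremum in Lemma 2.3. It gives a single problem in Hilbert space on which, for all large $k$, the violation of constraints is at least $c_0k^{-(1+\nu)/2}$ and the objective error is at least $c_0k^{-\nu-\eta}$. If $\tau<\gamma$, we may take $\eta<-\nu$, and the objective values then tend to $+\infty$.

## 5. Conclusions

For the accelerated proximal ADMM (1.2)–(1.3) on convex problems with a KKT point, the worst-case objective error of the last iterate has the exact order $K^{-\nu}$, where $\nu=\min\{1,(\tau-\gamma)/a\}$. The violation of constraints has the exact order $K^{-(1+\nu)/2}$. A fixed indefinite proximal term is thus compatible with a uniform $O(1/K)$ bound precisely when the penalty growth and the dual step satisfy $a+\gamma\le\tau$. Under the rank conditions of Theorem 3.2, the iterates converge throughout this region, and the rate is $o(1/K)$ in its interior.

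Our lower bounds use problems whose dimension grows with $K$, or a single problem in Hilbert space. We have not determined the slowest possible rate on a fixed finite-dimensional problem when $a+\gamma>\tau$.
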